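# A SHORT PROOF OF THE THEOREM ON THE CORNER POINTS OF A PIECEWISE LINEAR PATH WITH $n$ BOUNDED TURNS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polygonal lines that go from a point $A$ to a point $B$ and make $n$ turns, each through an angle of at most $\varphi$. Nefedov proved that in the plane, for $n\ge2$ and $n\varphi<\pi$, the vertices of such a line are pairwise distinct and its corner points lie strictly inside a region bounded by two circular arcs on the chord $AB$. We prove this (Theorem 1) by projecting all links onto the middle direction of the line and adding the resulting inequalities. The argument holds in every dimension and also for $n\varphi=\pi$. One explicit construction gives the converse (Lemma 1), and the description of all admissible sequences of corner points follows (Theorem 2). We also give a short proof that the grid approximations of this set converge.

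**Keywords:** polygonal line, turn angle, circular segment, convex cone, total curvature, approximation.

## Introduction.

A route made of straight sections is often allowed only a fixed number of bends, none of them too sharp. A search for the cheapest such route requires knowing where the bends can be placed. Nefedov answered this question for the plane in [1] and for three-dimensional space in [2]. Our purpose is to obtain the answer by a simpler argument. No result of those papers is used.

Throughout, $d\ge2$, $A,B\in\mathbb R^d$, $A\ne B$, $n\ge1$ and $\varphi\in(0,\pi)$. By $\angle(X,Y)\in[0,\pi]$ we mean the ordinary angle between non-zero vectors (see Section 1). For $\psi>0$ and $E\neq0$ put

$$
\begin{aligned}
\boldsymbol S(A,B,\psi)&=\{C\in\mathbb R^d\setminus\{A,B\}\mid \angle(B-C,C-A)<\psi\},\\
\bar{\boldsymbol S}(A,B,\psi)&=\{C\in\mathbb R^d\setminus\{A,B\}\mid \angle(B-C,C-A)\le\psi\},\\
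\boldsymbol C(E,\psi)&=\{0\}\cup\{X\in\mathbb R^d\setminus\{0\}\mid \angle(X,E)\le\psi\}.
\end{aligned}
$$

For $d=2$ and $\psi<\pi$, the first set consists of two circular segments on the chord $AB$. The second set is written $\operatorname{cl}\boldsymbol S(A,B,\psi)\setminus\{A,B\}$ in [1].

A polygonal line with vertices $A=B^{(0)},B^{(1)},\dots,B^{(n)},B^{(n+1)}=B$ has **corner points** $B^{(1)},\dots,B^{(n)}$ and **links** $E_k=B^{(k+1)}-B^{(k)}$, $k=0,\dots,n$. We call it **admissible** if

$$
E_k\ne0\quad(k=0,\dots,n),\qquad \angle(E_k,E_{k-1})\le\varphi\quad(k=1,\dots,n). \tag{0.1}
$$

The main statement is the following.

**Theorem 1.** *Let $n\varphi\le\pi$. Every admissible polygonal line has these properties.*

1. *If $n\ge2$, the points $B^{(0)},\dots,B^{(n+1)}$ are pairwise distinct and $B^{(1)},\dots,B^{(n)}\in\boldsymbol S(A,B,n\varphi)$.*
2. *If $n=1$, then $B^{(1)}\in\bar{\boldsymbol S}(A,B,\varphi)$.*

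For $d=2$ and $n\varphi<\pi$ this is [1, Theorem 1]. The case $d=3$, $n\varphi\le\pi$ is treated in [2], where the extension to higher dimensions is also pointed out. Section 2 contains our proof.

**Remark 0.1.** We know of three earlier arguments.

- The proof in [1] rests on a long series of statements about oriented angles. It traces the convex hull of the polygonal line, examines the ways in which the line can meet the straight line $AB$, and ends with an induction on $n$.
- The proof in [2] is much shorter. It combines induction on $n$ with the exterior angle theorem and the triangle inequality for angles. A second induction, on nested cones, shows that the vertices are distinct.
- Milnor's lemma [3, Lemma 1.1] says that deleting a vertex does not increase the sum of the turn angles. By repeated deletion, Sullivan [4, Lemma 2.3] obtains the inclusion in the *closed* region. To reach Theorem 1 in this way, one must still exclude the case of equality and the coincidence of vertices.

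The proof below needs no induction on the number of turns, no modification of the line and no analysis of equality. The strict inclusion and the distinctness of the vertices both come from the single inequality (2.3).

**Remark 0.2.** Enclosing all directions of a curve in a cone about a middle direction is a classical device. It is the usual way to prove that an arc of total curvature $\kappa<\pi$ is at most $1/\cos(\kappa/2)$ times as long as its chord (for this estimate see [4, 5]). A related midpoint argument is Horn's proof of Fenchel's theorem [6]. Planar paths whose links lie in one angular sector are known as angle-monotone paths (see [7]). We apply this device to the present problem and observe that only the first and last links can lie on the boundary of the cone. That observation gives Theorem 1 at full strength.

The region in Theorem 1 cannot be made smaller.

**Lemma 1.** *If $n\ge2$, every $C\in\boldsymbol S(A,B,n\varphi)$ is the first corner point of an admissible polygonal line whose $n$ turn angles are all non-zero. If $n=1$, every $C\in\bar{\boldsymbol S}(A,B,\varphi)$ is the corner point of an admissible line, and the turn angle is non-zero unless $C$ lies on the segment $AB$.*

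The last exception is not mentioned in [1, Lemma 1], but it is unavoidable, since for $n=1$ the point $C$ determines the line. The construction is carried out in Section 3.

Write $\boldsymbol S^{(n)}(A,B,\varphi)$ for the set of sequences $(B^{(1)},\dots,B^{(n)})$ that satisfy (0.1). By definition, $\boldsymbol S^{(1)}(A,B,\varphi)=\bar{\boldsymbol S}(A,B,\varphi)$. For $n\ge2$ introduce the sets

$$
\begin{aligned}
\boldsymbol K_k&=B^{(k-1)}+\boldsymbol C\big(B^{(k-1)}-B^{(k-2)},\varphi\big), && 2\le k\le n,\\
\boldsymbol T_1&=\boldsymbol S(A,B,n\varphi),\\
\boldsymbol T_k&=\boldsymbol S\big(B^{(k-1)},B,(n-k+1)\varphi\big)\cap\boldsymbol K_k, && 2\le k\le n-1,\\
\boldsymbol T_n&=\bar{\boldsymbol S}\big(B^{(n-1)},B,\varphi\big)\cap\boldsymbol K_n.
\end{aligned}
$$

The set $\boldsymbol T_k$ is determined once the points preceding $B^{(k)}$ have been chosen.

**Theorem 2.** *Let $n\ge2$ and $n\varphi\le\pi$. Then*

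$$
(B^{(1)},\dots,B^{(n)})\in\boldsymbol S^{(n)}(A,B,\varphi)\iff B^{(k)}\in\boldsymbol T_k\quad(k=1,\dots,n). \tag{0.2}
$$

*If the points $B^{(k)}\in\boldsymbol T_k$ are picked one after another in any way, each set $\boldsymbol T_k$ that arises is non-empty.*

This is the counterpart of [1, Theorem 2]. We derive it in Section 4.

**Remark 0.3.** In the last factor of [1, formula (0.6)], the points removed from $\operatorname{cl}\boldsymbol S(B^{(n-1)},B,\varphi)$ are $A$ and $B$. Read literally, this permits the zero link $B^{(n)}=B^{(n-1)}$, so we remove $B^{(n-1)}$ and $B$. Removing $A$ as well changes nothing, because Theorems 1 and 2 imply $A\notin\boldsymbol T_n$.

For the discrete problem, let $d=2$ and $\tau>0$, and abbreviate

$$
\boldsymbol\Sigma=\boldsymbol S^{(n)}(A,B,\varphi),\qquad \boldsymbol\Sigma_\tau=\boldsymbol\Sigma\cap(\tau\mathbb Z^2)^n .
$$

In [1] the grid is also restricted to a closed rectangle containing $\boldsymbol S(A,B,n\varphi)$. By Theorem 1, this does not alter $\boldsymbol\Sigma_\tau$. The next statement, proved in Section 5, therefore covers [1, Statements 0.1 and 5.9].

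**Statement 0.1.** *Let $d=2$ and $n\varphi<\pi$. The set $\boldsymbol\Sigma_\tau$ is finite, is non-empty for small $\tau$, and its Hausdorff distance from $\boldsymbol\Sigma$ tends to zero as $\tau\to0^+$. For every continuous function $f:\boldsymbol\Sigma\to\mathbb R$,*

$$
\lim_{\tau\to0^+}\min f(\boldsymbol\Sigma_\tau)=\inf f(\boldsymbol\Sigma).
$$

## 1. Preliminary information

For non-zero $X,Y\in\mathbb R^d$, the angle $\angle(X,Y)\in[0,\pi]$ is defined by

$$
\langle X,Y\rangle=|X|\,|Y|\cos\angle(X,Y).
$$

In the plane it is the absolute value of the oriented angle used in [1]. The constraints in [1] are symmetric about zero, so they coincide with ours.

The only property of angles needed for Theorem 1 is the triangle inequality

$$
\angle(X,Z)\le\angle(X,Y)+\angle(Y,Z),\qquad X,Y,Z\ne0. \tag{1.1}
$$

We recall its standard proof. Take $X,Y,Z$ of unit length, and let $\alpha,\beta$ be the angles on the right. We may assume $\alpha+\beta\le\pi$. The components of $X$ and $Z$ orthogonal to $Y$ have lengths $\sin\alpha$ and $\sin\beta$. Hence $\langle X,Z\rangle\ge\cos\alpha\cos\beta-\sin\alpha\sin\beta=\cos(\alpha+\beta)$, which is (1.1).

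## 2. Proof of Theorem 1

***Proof.*** Part 2 merely restates (0.1), so let $n\ge2$.

Let $W$ be the unit vector in the middle direction of the line. For even $n$, it points along $E_{n/2}$. For odd $n$, it bisects the angle between $E_{(n-1)/2}$ and $E_{(n+1)/2}$, and so makes an angle of at most $\varphi/2$ with each. Neighbouring links form an angle of at most $\varphi$, so (1.1) gives

$$
\angle(W,E_k)\le\Big|k-\frac n2\Big|\,\varphi\le\frac{n\varphi}2,\qquad k=0,\dots,n. \tag{2.1}
$$

The last inequality is strict for $0<k<n$. With $c=\cos(n\varphi/2)\ge0$, we therefore have

$$
\langle W,E_k\rangle\ge c\,|E_k|,\qquad\text{strictly if }0<k<n. \tag{2.2}
$$

Consider a chord $V=B^{(j)}-B^{(i)}=E_i+\dots+E_{j-1}$ that spans at least two links. Since $n\ge2$, the links $E_0$ and $E_n$ are not neighbours, so the sum contains some $E_k$ with $0<k<n$. Adding the inequalities (2.2), we get

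$$
\langle W,V\rangle>c\,\big(|E_i|+\dots+|E_{j-1}|\big)\ge c\,|V|. \tag{2.3}
$$

Thus $V\ne0$ and $\angle(W,V)<n\varphi/2$. Single links are non-zero by (0.1), so all vertices are distinct.

Now let $1\le i\le n$. By (2.1) and (2.3), each of the chords $B^{(i)}-A$ and $B-B^{(i)}$ makes an angle of at most $n\varphi/2$ with $W$. Together they span $n+1\ge3$ links, so (2.3) applies to at least one of them, and its angle is strictly smaller. By (1.1),

$$
\angle\big(B-B^{(i)},B^{(i)}-A\big)\le\angle\big(B-B^{(i)},W\big)+\angle\big(W,B^{(i)}-A\big)<n\varphi,
$$

that is, $B^{(i)}\in\boldsymbol S(A,B,n\varphi)$. □

## 3. Proof of Lemma 1

***Proof.*** For $n=1$, take the line with vertices $A,C,B$.

Let $n\ge2$ and $\psi=\angle(B-C,C-A)<n\varphi$. We work in a plane containing $A,B,C$. Let $D(\theta)$ be the unit vector with polar angle $\theta$, measured so that $C-A$ points along $D(0)$ and $B-C$ points along $D(\psi)$. Choose $\delta>0$ with $\psi/n+2\delta<\varphi$ and $\psi/n\notin\{\delta,2\delta\}$, and put

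$$
\theta_0=0,\qquad \theta_k=\frac{k\psi}{n}+(-1)^{n-k}\delta,\quad k=1,\dots,n.
$$

Each difference $\theta_k-\theta_{k-1}$ is one of the numbers $\psi/n\pm\delta$, $\psi/n\pm2\delta$. Therefore

$$
0<|\theta_k-\theta_{k-1}|<\varphi<\pi,\qquad k=1,\dots,n. \tag{3.1}
$$

We also have $\theta_{n-1}<\psi<\theta_n$. Together with (3.1), this shows that $D(\theta_{n-1}),D(\theta_n)$ is a basis in which $B-C$ has positive coordinates. For small $\varepsilon>0$, the vector

$$
B-C-\varepsilon\sum_{k=1}^{n-2}D(\theta_k)
$$

still has positive coordinates in this basis. Call them $l_{n-1},l_n$, and set $l_k=\varepsilon$ for $1\le k\le n-2$.

The links $E_0=C-A$ and $E_k=l_kD(\theta_k)$, $k=1,\dots,n$, are non-zero and add up to $B-A$. They form a polygonal line from $A$ to $B$ with first corner point $C$. By (3.1), all its turn angles lie in $(0,\varphi)$. □

## 4. Proof of Theorem 2

The deduction from Theorem 1 and Lemma 1 follows [1, Section 4].

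***Proof.*** For non-zero links, the condition $B^{(k)}\in\boldsymbol K_k$ says exactly that the turn angle at $B^{(k-1)}$ is at most $\varphi$.

**Direct inclusion.** Take an admissible line. Its vertices are distinct by Theorem 1. For each $k$, its part from $B^{(k-1)}$ to $B$ is an admissible line with $n-k+1$ turns and first corner point $B^{(k)}$. Theorem 1 for this part, together with the bound on the turn at $B^{(k-1)}$ when $k\ge2$, gives $B^{(k)}\in\boldsymbol T_k$.

**Converse inclusion.** Let $B^{(k)}\in\boldsymbol T_k$ for all $k$. Then $B^{(k)}\notin\{B^{(k-1)},B\}$, so all links are non-zero. The sets $\boldsymbol K_2,\dots,\boldsymbol K_n$ bound the turns at $B^{(1)},\dots,B^{(n-1)}$. The condition $B^{(n)}\in\bar{\boldsymbol S}(B^{(n-1)},B,\varphi)$ bounds the turn at $B^{(n)}$. Hence (0.1) holds.

**Non-emptiness.** The set $\boldsymbol T_1$ contains $(A+B)/2$. Suppose that $B^{(1)},\dots,B^{(k)}$ have been picked, where $1\le k<n$. Lemma 1 provides an admissible line from $B^{(k-1)}$ to $B$ with $n-k+1$ turns and first corner point $B^{(k)}$. Attach the links already chosen between $A$ and $B^{(k-1)}$. The turns at $B^{(1)},\dots,B^{(k-1)}$ are bounded because $B^{(j)}\in\boldsymbol K_j$ for $2\le j\le k$, so the whole line is admissible. By the direct inclusion, its $(k+1)$-st corner point belongs to $\boldsymbol T_{k+1}$. □

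## 5. On the grid approximation of the set $\boldsymbol S^{(n)}(A,B,\varphi)$

***Proof of Statement 0.1.*** The derivation of (2.2) is valid for $n=1$ too, and now $c>0$. Summing over all links gives $\sum_k|E_k|\le|B-A|/c$. Hence $\boldsymbol\Sigma$ is bounded and $\boldsymbol\Sigma_\tau$ is finite.

Let $\boldsymbol\Sigma'\subseteq\boldsymbol\Sigma$ consist of the sequences whose turn angles are all strictly less than $\varphi$. This set is open in $\mathbb R^{2n}$. We show that it is dense in $\boldsymbol\Sigma$. Identify the plane with $\mathbb C$, and write the links of an admissible line as $E_k=|E_k|e^{\mathrm i\theta_k}$, where $|\theta_k-\theta_{k-1}|\le\varphi$. Put

$$
Z(t)=\sum_{k=0}^n|E_k|e^{\mathrm it\theta_k},\qquad E_k(t)=\frac{B-A}{Z(t)}\,|E_k|e^{\mathrm it\theta_k}.
$$

Since $Z(1)=B-A\ne0$, the vectors $E_k(t)$ are defined and non-zero for $t<1$ close to $1$. They add up to $B-A$, their turn angles are at most $t\varphi<\varphi$, and $E_k(t)\to E_k$ as $t\to1$. This proves density.

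Every neighbourhood of a point $P\in\boldsymbol\Sigma$ thus contains a ball lying in $\boldsymbol\Sigma'$. That ball meets the grid for all small $\tau$, so

$$
\operatorname{dist}(P,\boldsymbol\Sigma_\tau)\to0\quad\text{as }\tau\to0^+. \tag{5.1}
$$

Given $\varepsilon>0$, apply (5.1) to each point of a finite $\varepsilon$-net of the bounded set $\boldsymbol\Sigma$. For small $\tau$, all of $\boldsymbol\Sigma$ then lies within $2\varepsilon$ of its subset $\boldsymbol\Sigma_\tau$. This is the required Hausdorff convergence.

Finally, (5.1) and the continuity of $f$ give $\limsup_{\tau\to0^+}\min f(\boldsymbol\Sigma_\tau)\le f(P)$ for every $P\in\boldsymbol\Sigma$. Since $\min f(\boldsymbol\Sigma_\tau)\ge\inf f(\boldsymbol\Sigma)$, the last assertion follows. □

## 6. Conclusion.

1. The theorem of [1] on the location of the corner points follows from the triangle inequality for angles and one summation. The proof includes the strict inclusion and the distinctness of the vertices, and it holds in every dimension for $n\varphi\le\pi$ (Theorem 1).

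2. One choice of directions, the same for collinear and non-collinear points, shows that every point of the region can be the first corner point (Lemma 1). The description of all admissible sequences is a consequence (Theorem 2).

3. In the plane, an admissible line can be approximated by lines with turn angles strictly below $\varphi$, by scaling all turn angles and then applying a similarity. This gives the convergence of the grid approximations and of the discrete optimal values (Statement 0.1).

## References

1. Nefedov V. N. Problem of finding an optimal piecewise linear path connecting two given points with the possibility of making $n$ turns. arXiv:2605.15449, 2026.
2. Nefedov V. N. Description of the set of admissible piecewise-linear routes with $n$ turns in the three-dimensional case. arXiv:2606.17768, 2026.
3. Milnor J. W. On the total curvature of knots. *Annals of Mathematics* 52 (1950), 248–257.
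4. Sullivan J. M. Curves of finite total curvature. In: *Discrete Differential Geometry*, Oberwolfach Seminars 38. Birkhäuser, 2008. arXiv:math/0606007.
5. Alexandrov A. D., Reshetnyak Yu. G. *General Theory of Irregular Curves*. Kluwer, 1989.
6. Horn R. A. On Fenchel's theorem. *American Mathematical Monthly* 78 (1971), 380–381.
7. Lubiw A., O'Rourke J. Angle-monotone paths in non-obtuse triangulations. arXiv:1707.00219, 2017.
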